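# A Short Proof of the Strong Lottery Ticket Hypothesis with ε-Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Liao and Kyrillidis (2023) bound the over-parameterization that the strong Lottery Ticket Hypothesis (LTH) requires when the random weights may move by $\varepsilon$ before pruning. The difficulty lies in a theorem on random subset sums, whose existing proofs follow the fraction $p$ of approximable targets through several growth phases or through a martingale concentration argument. We observe that each new candidate multiplies the expectation of the odds $(1-p)/p$ by at most $3/4$. One application of Markov's inequality then proves the subset sum theorem. From it we derive both theorems of Xiong et al., with their stated probabilities and with explicit constants. The argument is self-contained. It also shows that, for small $\eta+\varepsilon$, the number of candidates needed for error $\eta$ has order $\log\frac1{\eta+\varepsilon}$, even when $\eta=0$.

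## 1 Introduction

The *strong Lottery Ticket Hypothesis* (Zhou et al., 2019; Ramanujan et al., 2020) says that pruning alone can turn a wide enough random network into an approximation of a given target network. Pensia et al. (2020) proved it with a logarithmic increase in width. Their tool is a theorem of Lueker (1998): with high probability, the subset sums of $O(\log\eta^{-1})$ uniform random numbers come within $\eta$ of every point of $[-\frac12,\frac12]$.

Xiong et al. (2023) model a limited amount of training by letting each random weight move by at most $\varepsilon$. Their Theorem 1 extends Lueker's theorem to this setting, and their Theorem 2 transfers it to networks. The proof of the first theorem constructs an auxiliary process from "$\varepsilon$-extensions" of sets and analyzes it in three phases. Even for $\varepsilon=0$, the simplest proof known to us (da Cunha et al., 2023) needs two phases. In the first, the approximable set is small and grows. In the second, its complement is small and shrinks. This suggests a question:

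> *Is there one quantity that contracts in expectation from the first candidate to the last, so that neither phases nor concentration bounds are needed?*

The ratio of uncovered to covered length is such a quantity. Our contributions are the following.

- We prove the perturbed subset sum theorem in three short steps, using only Fubini's theorem and Markov's inequality. The proof includes the case $\varepsilon=0$ and does not invoke Lueker's theorem.
- We deduce the network theorem from a single lemma about one layer. The failure probability is exponentially small in the full hidden width, as the statement of Xiong et al. requires.
- Our bounds remain finite at $\eta=0$. Any $\varepsilon>0$ therefore permits *exact* representation of the target, at a cost in width that is logarithmic in $1/\varepsilon$.

## 2 Related Works

**Random Subset Sum.** Lueker (1998) introduced the method of revealing the candidates one at a time and tracking the covered length $p$. We take from this method the estimate that the expected gain is proportional to $p(1-p)$, and the passage from most targets to all targets. Lueker continues with a nonlinear transformation of $p$ and the Azuma–Hoeffding inequality. The corresponding transformation in Xiong et al. (2023) is a shifted log-odds plus a linear term, so it is a close relative of our potential.

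Da Cunha et al. (2023) avoid martingales by splitting the process at $p=\frac12$. Their first phase uses the reverse Markov inequality, a geometric partition of $(0,\frac12]$, domination by geometric random variables, and Hoeffding's inequality. Their second phase applies Markov's inequality to $1-p$, which by then contracts in expectation. The tails of the two stopping times are then combined. Our proof makes the argument of their second phase work for the whole process.

Kumar and Natale (2026) carry the two-phase proof over to discrete candidates. Chen and Teuscher (2026) compare the first phase of a bucketed process with the logistic differential equation, along which the odds decay exponentially. Their recurrence for the mean replaces $\mathbb E[p(1-p)]$ by $\mathbb Ep\,(1-\mathbb Ep)$, which can be larger. We need no such replacement. To our knowledge, the contraction (3) below has not been used for this problem before.

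**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) gave the first proof, with polynomial over-parameterization. Orseau et al. (2020) and Pensia et al. (2020) obtained logarithmic dependence on the error. The block construction and the error propagation in Section 5 are those of Pensia et al., with the $\pm1$ layers of Xiong et al. We add only spare blocks, a routine way to amplify a success probability.

## 3 Notations and Setup

**Notation.** Let $I=[-\frac12,\frac12]$, let $\mu$ be Lebesgue measure, and let $\sigma(a)=\max\{0,a\}$. Logarithms are natural. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\odot$ is the entrywise product. Throughout, $\varepsilon\ge0$. The failure probabilities of Xiong et al. are expressed through

$$
\delta(K_1,K_2)=\exp\Big(-\frac{K_2(1+\varepsilon)^2}{8(3-\varepsilon)^2}\Big)+\exp\Big(-\frac{K_1}{18}\Big)+\exp\big(-\max\{\varepsilon,\eta\}K_1\big),
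$$

where the first term is read as $0$ when $\varepsilon=3$.

**Setup.** The target and candidate networks are

$$
f(\mathbf x)=\mathbf W^L\sigma\big(\cdots\sigma(\mathbf W^1\mathbf x)\big),\qquad
g(\mathbf x)=\mathbf U^{2L}\sigma\big(\cdots\sigma(\mathbf U^1\mathbf x)\big),
$$

with $\mathbf W^\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, $\mathbf U^{2\ell-1}\in\mathbb R^{N_\ell\times d_{\ell-1}}$ and $\mathbf U^{2\ell}\in\mathbb R^{d_\ell\times N_\ell}$. Given binary masks $\mathcal S=\{\mathbf S^k\}$ and perturbations $\mathcal Y=\{\mathbf Y^k\}$, the network $g_{\mathcal S,\mathcal Y}$ has weights $\mathbf S^k\odot(\mathbf U^k+\mathbf Y^k)$. We write $f^k$ and $g^k_{\mathcal S,\mathcal Y}$ for the outputs of layer $k$, with layer $0$ the input. The model is that of Xiong et al.

**Assumption 1.** *For every $\ell\in[L]$:*

*(a) $\|\mathbf W^\ell\|\le1$ and $\|\mathbf W^\ell\|_{\max}\le\frac12$.*

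*(b) The entries of $\mathbf U^{2\ell-1}$ equal $1$ in the first $\lfloor N_\ell/2\rfloor$ rows and $-1$ in the others. The entries of $\mathbf U^{2\ell}$ are independent and uniform on $[-1,1]$.*

*(c) Perturbations must satisfy $\mathbf Y^{2\ell-1}=0$ and $\|\mathbf Y^{2\ell}\|_{\max}\le\varepsilon$.*

## 4 Subset Sum with ε-Perturbation

Let the candidates $x_1,\dots,x_n$ be independent and uniform on $[-1,1]$. A target $z$ *has an $\eta$-approximation* if

$$
\Big|z-\sum_{i=1}^n s_i(x_i+y_i)\Big|\le\eta\quad\text{for some }\mathbf s\in\{0,1\}^n,\ \mathbf y\in[-\varepsilon,\varepsilon]^n .
$$

**Theorem 1.** *Let $n\ge1$, $\eta\ge0$ and $\rho=\min\{1,\eta+\varepsilon\}>0$. With probability at least*

$$
1-\frac{6}{\rho^2}\Big(\frac34\Big)^n,
$$

*every $z\in I$ has an $\eta$-approximation. If $\varepsilon\ge\frac32$, this holds with probability $1$.*

*Proof.* If $\varepsilon\ge\frac32$, keep only $x_1$ and take $y_1=z-x_1$.

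In general, put $r=\rho/6$. Let $A_k$ be the set of points of $I$ within distance $r$ of an unperturbed subset sum of $x_1,\dots,x_k$, including the empty sum. Let $p_k=\mu(A_k)$. The sets $A_k$ increase with $k$, so $2r=p_0\le p_k\le1$.

**Step 1: the gain from one candidate.** Condition on $x_1,\dots,x_k$, write $A=A_k$ and $p=p_k$, and set

$$
\Delta=\mu\big((I\setminus A)\cap(A+x_{k+1})\big).
$$

The set measured here lies in $A_{k+1}\setminus A$ and in a translate of $A$. For each $z\in I$ we have $z-A\subseteq[-1,1]$, so the event $z\in A+x_{k+1}$ has probability exactly $p/2$. Integrating over $z\in I\setminus A$, we obtain

$$
p_{k+1}\ge p+\Delta,\qquad 0\le\Delta\le p,\qquad \mathbb E\Delta=\tfrac12\,p(1-p). \tag{1}
$$

**Step 2: the odds contract.** Since $p+\Delta\le2p$,

$$
\frac1{p_{k+1}}\le\frac1{p+\Delta}=\frac1p-\frac{\Delta}{p(p+\Delta)}\le\frac1p-\frac{\Delta}{2p^2}. \tag{2}
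$$

Subtract $1$ and take expectations using (1):

$$
\mathbb E\Big[\frac{1-p_{k+1}}{p_{k+1}}\ \Big|\ x_1,\dots,x_k\Big]\le\frac{1-p}{p}-\frac{1-p}{4p}=\frac34\cdot\frac{1-p_k}{p_k}. \tag{3}
$$

Iterating from $p_0=2r$ gives

$$
\mathbb E[1-p_n]\le\mathbb E\Big[\frac{1-p_n}{p_n}\Big]\le\frac1{2r}\Big(\frac34\Big)^n. \tag{4}
$$

**Step 3: a bad target leaves a gap.** Suppose some $z\in I$ has no $\eta$-approximation. Then every nonempty subset has its sum at distance more than $\eta+\varepsilon\ge6r$ from $z$, since otherwise perturbing one summand would bring the sum within $\eta$ of $z$.

The interval $J=I\cap[z-5r,z+5r]$ has length at least $5r$, because $5r<1$. No point of $J$ is within $r$ of the sum of a nonempty subset, and the empty sum covers length at most $2r$. Hence $1-p_n\ge3r$. By (4) and Markov's inequality, this has probability at most $(3/4)^n/(6r^2)=6\rho^{-2}(3/4)^n$. ∎

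The statement of Xiong et al. follows by substitution.

**Corollary 1** (Theorem 1 of Xiong et al., 2023). *Let $0<\eta\le1$ and $n=K_1+K_2$, where*

$$
K_1\ge\frac{10\log\eta^{-1}}{\log(\frac54+\frac\varepsilon2)},\qquad K_2\ge0 .
$$

*With probability at least $1-e^{-n/18}\ge1-\delta(K_1,K_2)$, every $z\in I$ has a $2\eta$-approximation.*

*Proof.* If $\eta\ge\frac14$, the empty sum suffices. Otherwise $n\ge1$, and by the last assertion of Theorem 1 we may assume $\varepsilon<\frac32$. Then $\log(\frac54+\frac\varepsilon2)<\log2$, so $n\ge14\log\eta^{-1}$. Apply Theorem 1 with error $2\eta$, so that $\rho\ge2\eta$. The failure probability is at most

$$
\tfrac32\eta^{-2}(\tfrac34)^n\le\eta^{-3}(\tfrac34)^n\le\exp\big(n(\tfrac3{14}-\log\tfrac43)\big)\le e^{-n/18}.\qquad∎
$$

Every $K_2\ge0$ is allowed, in particular their choice $K_2=O\big(1+\frac{\log\eta^{-1}}{1+\varepsilon}\big)$.

**Remark 1.** *The odds behave like $1/p$ near $p=0$ and like $1-p$ near $p=1$, which is why they serve for both phases. Step 2 replaces the entire two-phase analysis of da Cunha et al. Their target interval is $[-1,1]$, but this matters only for the gain estimate: with their estimate, Step 2 gives $7/8$ in place of $3/4$.*

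**Remark 2.** *For small $\eta+\varepsilon$, the order $\log\frac1{\eta+\varepsilon}$ is optimal. Each subset serves an interval of targets of length at most $2(\eta+n\varepsilon)$. For any $n\ge1$ candidates, covering $I$ therefore requires $1\le2^{n+1}(\eta+n\varepsilon)\le4^n(\eta+\varepsilon)$.*

## 5 Strong Lottery Ticket Hypothesis with ε-Perturbation

We first imitate one target layer by two candidate layers, using the identity $x=\sigma(x)-\sigma(-x)$.

**Lemma 1.** *Let $\mathbf U\in\mathbb R^{N\times d}$ and $\mathbf V\in\mathbb R^{d'\times N}$ be an odd and an even layer as in Assumption 1(b). Let $\tau\ge0$ and $\rho=\min\{1,\tau+\varepsilon\}>0$. Suppose that $N\ge62\,d\log(32d'/\rho^2)$, or that $\varepsilon\ge\frac32$ and $N\ge4d$. Then with probability at least $1-e^{-N/18}$, for every $\mathbf W\in I^{d'\times d}$ there are masks $\mathbf B,\mathbf S$ and a matrix $\mathbf Y$ with $\|\mathbf Y\|_{\max}\le\varepsilon$ such that*

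$$
\big\|\mathbf W\mathbf x-(\mathbf S\odot(\mathbf V+\mathbf Y))\,\sigma((\mathbf B\odot\mathbf U)\mathbf x)\big\|\le\tau\sqrt{dd'}\,\|\mathbf x\|\quad\text{for all }\mathbf x\in\mathbb R^d .
$$

*Proof.* Let $m=\lfloor N/(4d)\rfloor\ge1$. Among the hidden neurons of each sign, fix $2d$ disjoint blocks of size $m$. Call a block *good* if, in each row of $\mathbf V$, its $m$ entries give a $\tau$-approximation of every point of $I$.

If $\varepsilon\ge\frac32$, all blocks are good. Otherwise, by Theorem 1, each block is bad with probability at most $q=6d'\rho^{-2}(3/4)^m$, independently of the others. If one sign has fewer than $d$ good blocks, then some $d$ of its blocks are all bad. Since $m\ge N/(4d)-1$, this has probability at most

$$
2\binom{2d}{d}q^d\le(4q)^d\le\Big(\frac{32d'}{\rho^2}\Big)^{d}\Big(\frac34\Big)^{N/4}\le\exp\Big(\frac N{62}-\frac N4\log\frac43\Big)\le e^{-N/18}.
$$

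Outside this event, give each input coordinate $j$ its own good block of each sign. Choose $\mathbf B$ to connect these two blocks to $x_j$ alone, and prune all unused neurons. The neurons of the two blocks then output $\sigma(x_j)$ and $\sigma(-x_j)$, respectively.

In row $i$ of $\mathbf V$, prune and perturb the entries of these blocks so that their sums $a_{ij}$ and $b_{ij}$ lie within $\tau$ of $W_{ij}$ and $-W_{ij}$. Different pairs $(i,j)$ use disjoint entries. Output $i$ is now $\sum_j\big(a_{ij}\sigma(x_j)+b_{ij}\sigma(-x_j)\big)$, which differs from $(\mathbf W\mathbf x)_i$ by at most $\tau\sum_j|x_j|\le\tau\sqrt d\,\|\mathbf x\|$. Summing squares over the $d'$ outputs finishes the proof. ∎

**Remark 3.** *Requiring every block to be good, as in the union bound of Xiong et al., gives an exponent proportional to the block size. Their stated bound has the full width in the exponent. The spare blocks supply the missing factor $d$.*

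**Theorem 2.** *Let $0\le\eta\le1$ and $\eta+\varepsilon>0$. Suppose that Assumption 1 holds and that, for every $\ell\in[L]$,*

$$
N_\ell\ge62\,d_{\ell-1}\log\frac{32d_\ell}{\rho_\ell^2},\qquad\text{where }\rho_\ell=\min\Big\{1,\ \varepsilon+\frac{\eta}{2L\sqrt{d_{\ell-1}d_\ell}}\Big\}. \tag{5}
$$

*If $\varepsilon\ge\frac32$, condition (5) may be replaced by $N_\ell\ge4d_{\ell-1}$. Then with probability at least $1-\sum_\ell e^{-N_\ell/18}$, every target $f$ satisfying Assumption 1(a) admits $\mathcal S,\mathcal Y$ with*

$$
\|f(\mathbf x)-g_{\mathcal S,\mathcal Y}(\mathbf x)\|\le\tfrac23\,\eta\,\|\mathbf x\|\quad\text{for all }\mathbf x\in\mathbb R^{d_0}.
$$

*Proof.* Apply Lemma 1 to each layer with $\tau=\eta/(2L\sqrt{d_{\ell-1}d_\ell})$, and take a union bound. For the resulting masks and perturbations, let $E_\ell=\|f^\ell(\mathbf x)-g^{2\ell}_{\mathcal S,\mathcal Y}(\mathbf x)\|$, so that $E_0=0$.

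The maps $\sigma$ and $\mathbf W^\ell$ are $1$-Lipschitz and fix $0$. Hence $\|g^{2\ell-2}_{\mathcal S,\mathcal Y}(\mathbf x)\|\le\|\mathbf x\|+E_{\ell-1}$, and

$$
E_\ell\le E_{\ell-1}+\frac{\eta}{2L}\big(\|\mathbf x\|+E_{\ell-1}\big).
$$

Thus $\|\mathbf x\|+E_\ell$ grows by a factor of at most $1+\frac\eta{2L}$ per layer. It follows that $E_L\le(e^{\eta/2}-1)\|\mathbf x\|\le\frac23\eta\|\mathbf x\|$. ∎

**Remark 4.** *Taking $\eta=0$ and $0<\varepsilon\le1$ shows that widths $N_\ell\ge62\,d_{\ell-1}\log(32d_\ell/\varepsilon^2)$ suffice to represent every target exactly.*

We now restate the result in the parameters of Xiong et al. Appendix A checks the constants.

**Corollary 2** (Theorem 2 of Xiong et al., 2023). *Let Assumption 1 hold and let $0<\eta\le1$. Fix any $C_2>0$ and $C_1\ge\max\{450,C_2\}$. For each $\ell$, take $M_\ell\ge d_{\ell-1}\log\frac{d_{\ell-1}d_\ell L}{\eta}$ and $N_\ell=K_{1,\ell}+K_{2,\ell}$, where*

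$$
K_{1,\ell}=\Big\lceil\frac{C_1M_\ell}{\log(\frac54+\frac\varepsilon2)}\Big\rceil,\qquad K_{2,\ell}=\Big\lceil\frac{C_2M_\ell}{1+\varepsilon}\Big\rceil .
$$

*Put $\delta=\max_\ell\delta(K_{1,\ell},K_{2,\ell})$. With probability at least $1-2L\delta$,*

$$
\min_{\mathcal S,\mathcal Y}\ \sup_{\|\mathbf x\|\le1}\|f(\mathbf x)-g_{\mathcal S,\mathcal Y}(\mathbf x)\|<\eta .
$$

*The same holds over the cube $\|\mathbf x\|_\infty\le1$ if also $M_\ell\ge d_{\ell-1}\log d_0$ for all $\ell$. This extra condition is automatic when $M_\ell$ does not depend on $\ell$.*

**Remark 5.** *Xiong et al. state the probability $1-2d_1d_2L\delta$, which is no larger than ours. They write $K_1,K_2$ without a layer index. Their definition of the error and their proof use the Euclidean ball, while their theorem displays the cube. Corollary 2 gives the cube when $K_1,K_2$ are common to all layers, and the ball when they are chosen layer by layer. The remaining combination, the cube with later widths independent of $d_0$, is false (Appendix B).*

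## 6 Concluding Remarks

Both theorems of Xiong et al. follow from the contraction (3). The perturbation need not be tracked along the process, because it is enough to move one selected candidate at the end. We have not optimized constants. In particular, a constant factor separates Theorem 1 from the lower bound in Remark 2, and it would be interesting to know whether an equally short argument gives the sharp constant.

## Appendix A: Proof of Corollary 2

Write $\Lambda_\ell=\log(d_{\ell-1}d_\ell L/\eta)$. If some $\Lambda_\ell<\log2$, then $L=d_0=d_1=1$ and $\eta>\frac12$, so pruning everything suffices. Assume from now on that every $\Lambda_\ell\ge\log2$.

Let $R=1$ for the ball and $R=\sqrt{d_0}$ for the cube. In both cases the inputs satisfy $\|\mathbf x\|\le R$, and $d_{\ell-1}\log R^2\le M_\ell$. We apply Theorem 2 with $\eta/R$ in place of $\eta$. It gives error at most $\frac23\eta<\eta$, with failure probability at most $\sum_\ell e^{-N_\ell/18}\le L\delta$. It remains to check the widths.

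**Case 1: $\varepsilon<\frac32$.** Here $N_\ell\ge450M_\ell/\log2\ge620M_\ell$. Moreover,

$$
\frac{32d_\ell}{\rho_\ell^2}\le\frac{128R^2L^2d_{\ell-1}d_\ell^2}{\eta^2}\le2^7e^{2\Lambda_\ell}R^2\le e^{9\Lambda_\ell}R^2 .
$$

So (5) asks for a width of at most $62(9M_\ell+M_\ell)=620M_\ell$, and it holds.

**Case 2: $\varepsilon\ge\frac32$.** Theorem 2 applies unless $N_\ell<4d_{\ell-1}$ for some $\ell$. We show that the claimed probability is then negative. Put $\lambda=M_\ell/d_{\ell-1}\ge\log\max\{2,d_{\ell-1}\}$, so that $M_\ell=d_{\ell-1}\lambda\le e^{2\lambda}$. From $K_{1,\ell}<4d_{\ell-1}$ we get

$$
1+\varepsilon\ge\tfrac54+\tfrac\varepsilon2>e^{C_1\lambda/4}\ge2^{C_1/4-2}e^{2\lambda}\ge C_1e^{2\lambda}\ge\max\{8,\ C_2M_\ell\}.
$$

Hence $K_{2,\ell}=1$ and $\varepsilon>7$. The first term of $\delta(K_{1,\ell},K_{2,\ell})$ is then at least $e^{-1/2}>\frac12$, so $1-2L\delta<0$.

Finally, suppose that $M_\ell=M$ for all $\ell$. If $d_0\le d_{\ell-1}$, then $d_{\ell-1}\log d_0\le d_{\ell-1}\Lambda_\ell\le M$. Otherwise $d_{\ell-1}\log d_0\le d_0\Lambda_1\le M$. So the extra condition for the cube holds. ∎

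## Appendix B: Proof of the Claim in Remark 5

Take $\varepsilon=0$, $L=2$, $d_1=1$, $d_2=2$ and $d_0\ge4$, with

$$
\mathbf W^1=d_0^{-1/2}(1,\dots,1),\qquad \mathbf W^2=(\tfrac12,\tfrac12)^\top .
$$

Fix $\eta$ and $N_2$, and let $N_1$ be arbitrary. Every output of every pruning of $g$ has the form $t(a,b)$, where $t\ge0$ and $a,b$ are subset sums of the two rows of $\mathbf U^4$. Almost surely, no such pair has $a=b\ne0$. These finitely many rays therefore lie at a distance $\gamma>0$ from $(\frac12,\frac12)$, and the law of $\gamma$ does not depend on $d_0$.

At $\mathbf x=(1,\dots,1)$ the target equals $\sqrt{d_0}\,(\frac12,\frac12)$, so every pruning has error at least $\gamma\sqrt{d_0}$. The probability of achieving error below $\eta$ on the cube thus tends to $0$ as $d_0\to\infty$. With widths chosen layer by layer and large $C_1,C_2$, however, the bound $1-2d_1d_2L\delta$ stays close to $1$. ∎
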